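\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[square]{natbib}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sign}{sign}
\newcommand{\fin}{\hfill$\square$\medskip}

\title{\textbf{Central limit theorems for cluster functionals\\ without coupling}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doukhan and G\'omez (2015) state central limit theorems (CLT) for empirical processes of cluster functionals under $\tau$-dependence. We show that these statements are false, already for their AR(1) model and a continuous functional. We then change the dependence assumption and give short proofs of the corrected theorems, with no coupling. Finite-dimensional convergence follows from a telescoping sum and the Cauchy--Schwarz inequality, and the same argument proves the finite-dimensional theorem of Drees and Rootz\'en (2010). Uniform convergence is reduced to the independent case by exchanging one block at a time. The required rate of dependence is sharp for Lipschitz functionals and for numbers of excesses.
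\end{abstract}

\section{Introduction}

\citet{DR} established the limit theory of empirical processes of cluster functionals under $\beta$-mixing. \citet{DG} state three extensions to $\tau$-dependent arrays: convergence of the finite-dimensional distributions (fidis), and two uniform CLTs.

\emph{These three theorems are false as stated, so we cannot prove them at full strength.} We give a counterexample, and we prove all their conclusions under a corrected dependence assumption.

The basic example is the tail empirical process of a stationary sequence $(X_i)$,
\[
T_n(t)=\frac1{\sqrt{nv_n}}\sum_{i=1}^n\big(\one\{X_i>u_n+a_nt\}-\PP\{X_1>u_n+a_nt\}\big),\qquad t\ge0,
\]
where $v_n=\PP\{X_1>u_n\}$. The basic model outside the mixing framework is the stationary solution of
\begin{equation}\label{AR}
X_i=(X_{i-1}+\xi_i)/b,\qquad i\in\ZZ,
\end{equation}
with an integer $b\ge2$ and i.i.d.\ digits $\xi_i$ uniform on $\{0,\dots,b-1\}$; see \citep{An}.

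For blocks of length $r_n$ and gaps of length $l_n$, \citet{DG} assume
\begin{itemize}
\item[\textbf{(D.1)}] $\tau_{1,n}(l_n)=o(1/r_n)$.
\end{itemize}
This makes each block close in mean to a coupled block. Their proofs then treat the original and the coupled sums as asymptotically equivalent. That step fails: the functionals are only measurable, and there are $n/r_n$ errors to add. In fact, for a bounded array (D.1) follows from the standing assumption $r_nv_n\to0$, whatever the dependence (Appendix A.1).

We assume instead that $L_n\tau_{1,n}(l_n)=o(\sqrt{v_n/n})$, where $L_n$ is the Lipschitz constant needed to approximate the functionals. For numbers of excesses with bounded conditional densities, this amounts to replacing $r_n$ by $n$ in (D.1).

For the fidis, the scheme of \citep{DR,DG} shortens all the blocks, compares the odd, the even and the shortened blocks with independent ones, and removes the remainders by a weak law of large numbers. None of these steps is needed. We telescope the characteristic function and, in its $j$-th term, shorten only block $j-1$. For uniform convergence we use the same theorems on independent processes as those papers, but reach them directly from the definition of $\tau$.

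The closest work on the fidis is \citep{Go}, which applies the Lindeberg method of \citet{BDLR} with Lipschitz approximations, under a much stronger assumption on the small blocks. \citet{GG} notes that the small-block condition of \citep{DR} allows one to pass to shortened blocks in that method. Deleting only the neighbours of the current term is a familiar device, see \citep{Bo}, and exchanging variables one at a time goes back to Lindeberg. Approximation of the index class by functions of controlled Lipschitz or H\"older norm is the idea of \citep{DDV,DDT}.

Section 2 fixes the notation. Section 3 states the corrected theorems and applies them to threshold functionals. Section 4 treats the model (\ref{AR}) and gives the counterexamples. The definition of $\tau$ and all proofs are in the Appendix.

\section{Basic definitions and notations}

\subsection{Cluster functionals}
Let $E\subseteq\RR^d$ be a Borel set containing $0$. We use the $\ell^1$ norm on $\RR^d$ and the distance $\sum_i\|x_i-y_i\|$ on $E^r$. A \textbf{cluster functional} is a measurable map $f:\bigcup_rE^r\to\RR$ which vanishes on null vectors and is unchanged when zeros are deleted at either end of its argument. An example is
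\[
f_\phi(x_1,\dots,x_r)=\sum_{i=1}^r\phi(x_i),\qquad \phi(0)=0 .
\]

\subsection{The excesses and their blocks}
Let $(X_{n,i})_{1\le i\le n}$ be an $E$-valued array with stationary rows, typically
\begin{equation}\label{exc}
X_{n,i}=\big((X_i-u_n)/a_n\big)_+ .
\end{equation}
Put $v_n=\PP\{X_{n,1}\ne0\}$ and $s_n=\sqrt{nv_n}$. The $n$-th row contains $m_n=[n/r_n]$ blocks $Y_{n,j}=(X_{n,i})_{(j-1)r_n<i\le jr_n}$. We write $Y_n=Y_{n,1}$, and $Y^*_{n,1},\dots,Y^*_{n,m_n}$ for independent copies of $Y_n$. Outer expectations $\EE^*$ and outer probabilities $\PP^*$ refer to the laws of the blocks involved. The basic assumptions are:
\begin{itemize}
\item[\textbf{(B.1)}] $l_n\to\infty$, $l_n=o(r_n)$, $r_nv_n\to0$ and $nv_n\to\infty$.
\item[\textbf{(B.2)}] $\EE(\|X_{n,1}\|\mid X_{n,1}\neq0)<\infty$.
\end{itemize}
In particular $m_n\to\infty$ and $m_nr_nv_n\sim s_n^2$.

\subsection{Empirical processes of cluster functionals}
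For a class $\cF$ of cluster functionals, set
\[
Z_n(f)=\frac1{s_n}\sum_{j=1}^{m_n}\big(f(Y_{n,j})-\EE f(Y_n)\big),\qquad f\in\cF .
\]
Let $Y'_{n,j}$ be $Y_{n,j}$ without its last $l_n$ entries, and $\Delta_n(f)=f(Y_{n,1})-f(Y'_{n,1})$. The convergence assumptions are that, for all $f,g\in\cF$ and $\epsilon>0$:
\begin{itemize}
\item[\textbf{(C.1)}] $\EE\big[(f(Y_n)-\EE f(Y_n))^2\,\one\{|f(Y_n)-\EE f(Y_n)|>\epsilon s_n\}\big]=o(r_nv_n)$.
\item[\textbf{(C.2)}] $(r_nv_n)^{-1}\Cov(f(Y_n),g(Y_n))\to c(f,g)$.
\item[\textbf{(C.3)}] $\EE\big[(\Delta_n(f)-\EE\Delta_n(f))^2\wedge s_n^2\big]=o(r_nv_n)$.
\end{itemize}
Here (C.3) is condition (C1) of \citep{DR} written in one line. It includes the bound $\PP\{|\Delta_n(f)-\EE\Delta_n(f)|>s_n\}=o(r_n/n)$. In \citep{DG} this bound appears as $o(r_n/v_n)$, which is vacuous and which we read as a misprint. Our counterexamples satisfy both versions.

\section{Central limit theorems for cluster functionals}

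\subsection{Fidis convergence}
In place of (D.1) we assume:
\begin{itemize}
\item[\textbf{(D.f)}] For each $f\in\cF$ there are Lipschitz functions $\tilde f_n$ on $E^{r_n}$ such that
\[
m_n\,\EE|f-\tilde f_n|(Y_n)=o(s_n),\qquad \Lip(\tilde f_n)\,\tau_{1,n}(l_n)=o\big(\sqrt{v_n/n}\big).
\]
\end{itemize}
Lipschitz functions are dense in $L^1$, so the first requirement can be met for every integrable $f$. The second then prescribes a rate of dependence. If $f$ is Lipschitz uniformly in the block length, the rate is $\tau_{1,n}(l_n)=o(\sqrt{v_n/n})$.

\begin{theo}\label{T1}
Under (B.1), (B.2), (C.1)--(C.3) and (D.f), the fidis of $Z_n$ converge to those of a centered Gaussian process $Z$ with covariance $c$.
\end{theo}

\begin{rem}\label{R1}\rm
Let $\alpha_n$ be the supremum over $i$ of the strong mixing coefficient between $(X_{n,j})_{j\le i}$ and $(X_{n,j})_{j>i+l_n}$. The proof also works with $m_n\alpha_n\to0$ in place of (B.2) and (D.f). It therefore proves Theorem 2.3 of \citep{DR}, where the same rate is required of the larger coefficient $\beta$.
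\end{rem}

\subsection{Uniform convergence}
Now the approximation has to be uniform over $\cF$.

\begin{defi}\label{scale}
A sequence $(L_n)$ is a Lipschitz scale for $\cF$ if, for large $n$, there are $L_n$-Lipschitz functions $\tilde f_n$ and $w_{n,f}\ge0$ on $E^{r_n}$, $f\in\cF$, and a measurable $G_n:E^{r_n}\to[0,\infty]$, such that
\begin{equation}\label{sc}
|f-\tilde f_n|\le w_{n,f}+G_n,\qquad
\EE\sup_{f\in\cF}\sum_{j=1}^{m_n}(w_{n,f}+G_n)(Y^*_{n,j})=o(s_n).
\end{equation}
\end{defi}
A supremum of continuous functions is measurable, so the expectation is defined. The definition involves only $\cF$ and the law of one block. The dependence assumption, which implies (D.f), is:
\begin{itemize}
\item[\textbf{(D.u)}] $L_n\tau_{1,n}(l_n)=o(\sqrt{v_n/n})$ for some Lipschitz scale $(L_n)$ for $\cF$.
\end{itemize}
The conditions (T.1)--(T.5) and (T.4') below are those of \citep{DG}.

\subsubsection{Asymptotic tightness}
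The sequence $(Z_n)$ is \emph{asymptotically tight} if for each $\epsilon>0$ there is a compact $K\subset\ell^\infty(\cF)$ with $\limsup_n\PP^*\{\mathrm{dist}(Z_n,K)\ge\eta\}<\epsilon$ for all $\eta>0$. Let $N_{[\,],n}(\epsilon)$ be the least size of a partition of $\cF$ whose cells $A$ satisfy $\EE^*\sup_{f,g\in A}(f-g)^2(Y_n)\le\epsilon^2r_nv_n$.
\begin{itemize}
\item[\textbf{(T.1)}] $\EE f^2(Y_n)<\infty$ for all $f$ and $n$, and $F=\sup_{f\in\cF}|f|$ is finite everywhere.
\item[\textbf{(T.2)}] $\EE^*[F(Y_n)\one\{F(Y_n)>\epsilon s_n\}]=o(s_n/m_n)$ for all $\epsilon>0$.
\item[\textbf{(T.3)}] $\cF$ is totally bounded for a semi-metric $\rho$ such that
\[
\lim_{\delta\downarrow0}\limsup_n\sup_{\rho(f,g)<\delta}(r_nv_n)^{-1}\EE(f-g)^2(Y_n)=0 .
\]
\item[\textbf{(T.4)}] $\lim_{\delta\downarrow0}\limsup_n\int_0^\delta\sqrt{\log N_{[\,],n}(\epsilon)}\,d\epsilon=0$.
\end{itemize}

\begin{theo}\label{T2}
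Under (B.1), (B.2), (D.u) and (T.1)--(T.4), the sequence $(Z_n)$ is asymptotically tight. If (C.1)--(C.3) also hold, it converges weakly to $Z$ in $\ell^\infty(\cF)$.
\end{theo}

The next result is not used in the proof. It shows that here too the correction only prescribes a rate, and excludes no class allowed in \citep[Theorem 2]{DG}.

\begin{prop}\label{P1}
Under (B.1), (T.1), (T.2) and (T.4), the class $\cF$ has a Lipschitz scale.
\end{prop}

\subsubsection{Asymptotic equicontinuity}
The sequence $(Z_n)$ is \emph{asymptotically equicontinuous} if, for all $\eta>0$,
\[
\lim_{\delta\downarrow0}\limsup_n\PP^*\Big\{\sup_{\rho(f,g)<\delta}|Z_n(f)-Z_n(g)|>\eta\Big\}=0 .
\]
Let $\rho_n^2(f,g)=s_n^{-2}\sum_{j\le m_n}(f-g)^2(Y^*_{n,j})$, and let $N(\epsilon,\cF,\rho_n)$ be the associated covering number.
\begin{itemize}
\item[\textbf{(T.4')}] $\sup_{\rho(f,g)<\delta}\sum_{j\le[m_n/2]}e_j(f-g)^k(Y^*_{n,j})$ is measurable for all $n$, $\delta>0$, $k\in\{1,2\}$ and $e_j\in\{-1,0,1\}$.
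\item[\textbf{(T.5)}] $\lim_{\delta\downarrow0}\limsup_n\PP^*\{\int_0^\delta\sqrt{\log N(\epsilon,\cF,\rho_n)}\,d\epsilon>\eta\}=0$ for all $\eta>0$.
\end{itemize}

\begin{theo}\label{T3}
Under (B.1), (B.2), (D.u), (T.1)--(T.3), (T.4') and (T.5), the sequence $(Z_n)$ is asymptotically equicontinuous. If (C.1)--(C.3) also hold, it converges weakly to $Z$ in $\ell^\infty(\cF)$.
\end{theo}
We have no analogue of Proposition \ref{P1} under (T.5). In Theorem \ref{T3} the existence of a scale is part of the assumption.

\subsection{Application: threshold functionals}
Let $E=[0,1]^d$. For $t\in[0,1]^d$ put
\[
g_t(x_1,\dots,x_r)=\sum_{i=1}^r\max_{a\le d}\one\{x_i^{(a)}>t_a\},\qquad h_t=g_t\wedge1 .
\]
When $d=1$, the blocks estimator of the extremal index is $\sum_jh_t(Y_{n,j})/\sum_jg_t(Y_{n,j})$.

\begin{prop}\label{P2}
Assume (B.1), that each coordinate of $X_{n,1}$ has a density at most $Cv_n$ on $(0,1]$, and that
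\begin{equation}\label{nt}
\tau_{1,n}(l_n)=o(1/n).
\end{equation}
Then (D.u) holds for the class $\{h_t\}$. If $r_n\log s_n=o(s_n)$, it holds for $\{g_t\}\cup\{h_t\}$.
\end{prop}

\section{Examples and counterexamples}

\subsection{The AR(1)-process and its number of excesses}
Consider (\ref{AR}), normalized by (\ref{exc}) with $a_n=v_n=1-u_n$. Assume (B.1), $r_n\log s_n=o(s_n)$ and $b^{-l_n}=o(v_n/n)$. Then Theorem \ref{T2} applies (Appendix A.7), and $(Z_n(g_{1-t}))_{0\le t\le1}$ converges weakly to a centered Gaussian process with covariance
\begin{equation}\label{cov}
t\wedge t'+\sum_{h\ge1}\big[(b^{-h}t)\wedge t'+t\wedge(b^{-h}t')\big].
\end{equation}

\subsection{Failure of the CLT under (D.1)}
Keep this model with $b=2$, and take
\begin{equation}\label{par}
v_n=2^{-k_n},\quad k_n=\lceil\tfrac12\log_2n\rceil,\quad r_n=[n^{1/5}],\quad l_n=[n^{1/10}].
\end{equation}

\begin{prop}\label{P3}
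For this array $\tau_{1,n}(l_n)=o(n^{-A})$ for every $A$. There is a continuous $\phi$ on $[0,1]$ such that $\cF=\{tf_\phi:0\le t\le1\}$ satisfies (B.1), (B.2), (C.1)--(C.3), (T.1)--(T.5) and (T.4'), while
\begin{equation}\label{bad}
\limsup_n\PP\{|Z_n(f_\phi)|>M\}\ge1/4\qquad\text{for every }M .
\end{equation}
\end{prop}
So the fidis do not converge, and $(Z_n)$ is not asymptotically tight. Nor is it asymptotically equicontinuous, since $Z_n(tf_\phi)=tZ_n(f_\phi)$. Every conclusion of Theorems 1--3 of \citep{DG} fails, and no polynomial rate in (D.1) would restore it.

\subsection{Sharpness of the rates}
\begin{prop}\label{P4}
In each of the following cases there is a $[0,1]$-valued array with parameters (\ref{par}) and marginal density at most $2v_n$ on $(0,1]$, such that (C.1)--(C.3) hold for $\{f_\phi\}$ but $Z_n(f_\phi)$ does not converge to $\mathcal N(0,c(f_\phi,f_\phi))$:
\begin{itemize}
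\item[(a)] $\phi(x)=x$ and $\tau_{1,n}(l_n)\le\sqrt{v_n/n}$;
\item[(b)] $\phi(x)=\one\{x>1/2\}$ and $\tau_{1,n}(l_n)\le1/n$.
\end{itemize}
\end{prop}
Thus $o$ cannot be replaced by $O$ in the rates of (D.f), (D.u) or (\ref{nt}).

\section*{Appendix. $\tau$-weak dependence and proofs}
We drop the index $n$ when no confusion can arise, and write $\tau=\tau_{1,n}(l_n)$. Note that $\sqrt{v/n}=s/n$.

\subsection*{A.1. The coefficient $\tau$}
For a $\sigma$-field $\cM$ and an integrable $U$ with values in $E^p$, \citet{DP} define
\[
\tau(\cM,U)=\EE\sup_{\Lip(h)\le1}\Big|\int h\,dP_{U\mid\cM}-\int h\,dP_U\Big| .
\]
Let $\cM_i=\sigma(X_{n,j}:j\le i)$. Larger $\sigma$-fields only increase the coefficient. Set
\[
\tau_{1,n}(k)=\sup\big\{p^{-1}\tau(\cM_i,(X_{n,j_1},\dots,X_{n,j_p})):\ i,p\ge1,\ i+k\le j_1<\dots<j_p\le n\big\}.
\]
Theorems \ref{T1}--\ref{T3} use only the consequence
\begin{equation}\label{tau}
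\tau(\cM_i,Y_j)\le r\tau\qquad\text{for } i\le(j-1)r-l .
\end{equation}

Since one may take $h(0)=0$, we always have $\tau_{1,n}(k)\le2\EE\|X_{n,1}\|$. For a bounded array this is $O(v)=o(1/r)$, so (D.1) is automatic.

For the model (\ref{AR}), $X_j-b^{i-j}X_i$ is a function of $\xi_{i+1},\dots,\xi_j$, and $X_i$ is uniform on $[0,1]$. With the normalization of Section 4.1 this gives
\begin{equation}\label{tauAR}
\tau_{1,n}(k)\le b^{-k}/v_n ,
\end{equation}
even if $\cM_i$ is enlarged to $\sigma(X_j:j\le i)$.

\subsection*{A.2. Proof of Theorem \ref{T1}}
The assumptions pass to linear combinations. By the Cram\'er--Wold device it is enough to show that $\EE e^{\ii Z_n(f)}\to e^{-c(f,f)/2}$ for a single $f$ satisfying them. Put
\[
W_j=\frac{f(Y_j)-\EE f(Y_j)}s,\qquad D_j=\frac{f(Y_j)-f(Y'_j)-\EE\Delta_n(f)}s,\qquad S_j=W_1+\dots+W_j,
\]
and let $\psi=\EE e^{\ii W_1}$ and $V_j=e^{\ii W_j}-\psi$. By (C.1), (C.2) and Lindeberg's theorem, $\psi^m\to e^{-c(f,f)/2}$. Since
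\[
\EE e^{\ii S_m}-\psi^m=\sum_{j=2}^m\psi^{m-j}\,\EE\big[e^{\ii S_{j-1}}V_j\big],
\]
it suffices to show that the expectations on the right are $o(1/m)$, uniformly in $j$. By Cauchy--Schwarz,
\begin{equation}\label{key}
\big|\EE[e^{\ii S_{j-1}}V_j]\big|\le\big|\EE[e^{\ii(S_{j-1}-D_{j-1})}V_j]\big|+\big\|\,|D_{j-1}|\wedge2\,\big\|_2\,\|V_j\|_2 .
\end{equation}
The last product is $o(m^{-1/2})\,O(m^{-1/2})$ by (C.3) and (C.2), because $\|V_j\|_2\le\|e^{\ii W_j}-1\|_2\le\|W_j\|_2$.

The variable $S_{j-1}-D_{j-1}$ is measurable for $\cM=\cM_{(j-1)r-l}$. So the first term on the right of (\ref{key}) is at most $\EE|\EE(V_j\mid\cM)|$. Replace $e^{\ii W_j}$ by $\exp(\ii(\tilde f(Y_j)-\EE f(Y_j))/s)$, and apply (\ref{tau}) to the real and imaginary parts of this function of $Y_j$. By (D.f),
\[
\EE|\EE(V_j\mid\cM)|\le\frac2s\,\EE|f-\tilde f|(Y_1)+\frac2s\Lip(\tilde f)\,r\tau=o(1/m).
\]
This proves the theorem.

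For Remark \ref{R1}, the first term on the right of (\ref{key}) is the covariance of two complex variables of modulus one separated by $l$ observations. Ibragimov's inequality $|\Cov(A,B)|\le4\alpha\|A\|_\infty\|B\|_\infty$ for real $A,B$ bounds it by $16\alpha_n$. \fin

\subsection*{A.3. Exchanging the blocks}
Let $q=[m/2]$. Let $U=(U_1,\dots,U_q)$ be either $(Y_1,Y_3,\dots,Y_{2q-1})$ or $(Y_2,Y_4,\dots,Y_{2q})$, and let $U^*=(Y^*_1,\dots,Y^*_q)$. For $u\in(E^r)^q$ define $S(u)\in\RR^{\cF}$ by
\[
S(u)(f)=\frac1s\sum_{j\le q}\big(f(u_j)-\EE f(Y_1)\big),
\]
and write $\|\cdot\|_\cF$ for the supremum norm.

\begin{lem}\label{L1}
Assume (B.1), (B.2) and (D.u). Let $p:\RR^\cF\to[0,\infty]$ satisfy $p(z)\le p(z')+\|z-z'\|_\cF$ for all $z,z'$. Then, for each $\eta>0$,
\[
\PP^*\{p(S(U))\ge2\eta\}\le\PP^*\{p(S(U^*))>\eta\}+o(1).
\]
\end{lem}
\noindent\emph{Proof.} First let $\Phi$ be any bounded $\lambda$-Lipschitz function on $(E^r)^q$, and put $\Phi_j(u_1,\dots,u_j)=\EE\Phi(u_1,\dots,u_j,Y^*_{j+1},\dots,Y^*_q)$. Then
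\[
\EE\Phi(U)-\EE\Phi(U^*)=\sum_{j=2}^q\EE\int\Phi_j(U_1,\dots,U_{j-1},y)\,\big(P_{U_j\mid U_1,\dots,U_{j-1}}-P_{U_j}\big)(dy).
\]
Each integrand is $\lambda$-Lipschitz in $y$, so (\ref{tau}) gives
\begin{equation}\label{swap}
|\EE\Phi(U)-\EE\Phi(U^*)|\le\lambda n\tau .
\end{equation}

Now define $\tilde S$ like $S$, with $\tilde f(u_j)$ in place of $f(u_j)$ and the same centering. Put
\[
R(u)=\frac1s\sup_f\sum_{j\le q}w_f(u_j),\qquad\Gamma(u)=\frac1s\sum_{j\le q}G(u_j),\qquad
\Phi=\eta\wedge\big(p(\tilde S)+R-\eta\big)_+ .
\]
This $\Phi$ is $(2L/s)$-Lipschitz. Since $\|S-\tilde S\|_\cF\le R+\Gamma$,
\[
\eta\one\{p(S)\ge2\eta\}-\Gamma\ \le\ \Phi\ \le\ \eta\one\{p(S)>\eta\}+2R+\Gamma .
\]
Use the left inequality at $U$, the right one at $U^*$, and (\ref{swap}) between them. As $\EE\Gamma(U)=\EE\Gamma(U^*)$, the error is at most $2\eta^{-1}\big(Ln\tau/s+\EE(R+\Gamma)(U^*)\big)$. This tends to $0$ by (D.u). \fin

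\subsection*{A.4. Proof of Theorems \ref{T2} and \ref{T3}}
We use the following results of \citet{VW}. For each $n$, let $\zeta_1,\dots,\zeta_q$ be independent processes on a product space, with bounded paths and finite second moments, indexed by a totally bounded space $(\cF,\rho)$. Assume that
\[
\lim_{\delta\downarrow0}\limsup_n\sup_{\rho(f,g)<\delta}\sum_j\EE(\zeta_j(f)-\zeta_j(g))^2=0 .
\]
\begin{itemize}
\item[(i)] (Theorem 2.11.9.) Suppose that $\sum_j\EE^*\|\zeta_j\|_\cF\one\{\|\zeta_j\|_\cF>\epsilon\}\to0$ for all $\epsilon>0$, and that (T.4) holds for partitions with cells $A$ satisfying $\sum_j\EE^*\sup_{f,g\in A}(\zeta_j(f)-\zeta_j(g))^2\le\epsilon^2$. Then $\sum_j(\zeta_j-\EE\zeta_j)$ is asymptotically tight.
\item[(ii)] (Theorem 2.11.1.) Suppose that $\sum_j\EE^*\|\zeta_j\|^2_\cF\one\{\|\zeta_j\|_\cF>\epsilon\}\to0$ for all $\epsilon>0$, and that (T.4') and (T.5) hold with $\zeta_j(f)$ in place of $f(Y_j^*)/s$ and sums over $j\le q$. Then $\sum_j(\zeta_j-\EE\zeta_j)$ is asymptotically equicontinuous.
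\end{itemize}
Moreover, for any sequence of processes in $\ell^\infty(\cF)$, either conclusion together with convergence of the fidis gives weak convergence (their Theorems 1.5.4 and 1.5.7).

Let $\bar F$ be the least measurable majorant of $F$ for the law of $Y_n$. It also satisfies (T.2). Indeed, if $H\ge F\one\{F>a\}$ is measurable, then $\bar F\le a\vee H$ a.s., so $\bar F\one\{\bar F>a\}\le H$ a.s.

Under (T.1)--(T.4), apply (i) to $\zeta_j(f)=f(Y_j^*)/s$. It shows that $S(U^*)$ is asymptotically tight. By Lemma \ref{L1} with $p=\mathrm{dist}(\cdot,K)$, so is $S(U)$.

Under the assumptions of Theorem \ref{T3}, choose $\epsilon_n\to0$ so slowly that (T.2) holds for $\bar F$ with $\epsilon=\epsilon_n$. Put
\[
\zeta_j(f)=s^{-1}f(Y^*_j)\one\{\bar F(Y^*_j)\le\epsilon_ns\}.
\]
These processes are bounded by $\epsilon_n$. The truncation decreases the quantities in (T.3) and (T.5). It preserves (T.4'), since on each set of a finite measurable partition it only replaces some $e_j$ by $0$. So (ii) applies. The discarded part of $S(U^*)$ has outer mean norm at most $2ms^{-1}\EE[\bar F\one\{\bar F>\epsilon_ns\}(Y_1)]\to0$. Hence $S(U^*)$ is asymptotically equicontinuous. By Lemma \ref{L1} with $p(z)=\frac12\sup_{\rho(f,g)<\delta}|z(f)-z(g)|$, so is $S(U)$.

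Finally, as in \citep{DR}, $Z_n$ is the sum of the two processes $S(U)$ and of at most one further term. That term is negligible, since $\EE\bar F(Y_1)=o(s)$ by (T.2). Both properties are stable under addition, and Theorem \ref{T1} supplies the fidis. \fin

\subsection*{A.5. Proof of Proposition \ref{P1}}
If $N$ measurable functions $w$ take values in $[0,a]$ and satisfy $m\EE w(Y_1)\le\mu$, then
\begin{equation}\label{max}
\EE\max_w\sum_{j\le m}w(Y_j^*)\le a\log N+2\mu .
\end{equation}
Indeed, $e^x\le1+2x$ on $[0,1]$ gives $\EE\exp(\sum_jw(Y^*_j)/a)\le e^{2\mu/a}$. Sum over $w$ and apply Jensen's inequality.

We use the truncation levels of bracketing theory \citep{Os}. Fix $\eta>0$. Put $H_k=1+\log N_{[\,],n}(2^{-k})$ and $a_k=2^{-k}H_k^{-1/2}$, which decreases in $k$. By (T.4) there is $k_0$ such that $\sum_{k\ge k_0}2^{-k}\sqrt{H_k}\le\eta$ for large $n$. In particular $a_{k_0}\ge4^{-k_0}/\eta$. Choose $k_1=k_1(n)>k_0$ with $2^{-k_1}\sqrt m\le\eta$.

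For $k_0\le k\le k_1$, take a smallest partition of $\cF$ at level $2^{-k}$. For each cell $A$, choose a measurable $B\ge s^{-1}\sup_{g,g'\in A}|g-g'|$ with $m\EE B^2(Y_1)\le4^{-k}$, and write $B_{k,f}=B$ for $f\in A$. Let $\omega_f=(2\bar F/s)\wedge\min_kB_{k,f}$. Locating $\omega_f$ among the $a_k$ shows that
\[
\omega_f\le\frac{2\bar F}s\one\{2\bar F>a_{k_0}s\}+\sum_{k=k_0}^{k_1-1}(B_{k,f}\wedge a_k)\one\{B_{k,f}>a_{k+1}\}+B_{k_1,f}\wedge a_{k_1}.
\]
Apply (T.2) to the first term and (\ref{max}) to the others:
\[
\EE\max_f\sum_{j\le m}\omega_f(Y^*_j)\le o(1)+\sum_{k=k_0}^{k_1}a_kH_k+2\sum_{k=k_0}^{k_1-1}\frac{4^{-k}}{a_{k+1}}+2^{1-k_1}\sqrt m\le11\eta+o(1).
\]

Pick one $g$ in each of the finitely many cells of the common refinement of these partitions. For $f$ in the cell of $g$, we have $\omega_f=\omega_g$ and $|f-g|\le s\omega_g$. Approximate $g$ and $s\omega_g$ in $L^1$ by Lipschitz functions $\tilde g$ and $w_g\ge0$, so closely that
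\[
G=\sum_g\big(|g-\tilde g|+|s\omega_g-w_g|\big)
\]
satisfies $m\EE G(Y_1)\le\eta s$. Set $\tilde f=\tilde g$ and $w_f=w_g$, and let $L$ be the largest of the Lipschitz constants. Then $|f-\tilde f|\le w_f+G\le s\omega_f+2G$, so the expectation in (\ref{sc}) is at most $14\eta s$ for large $n$. Let $\eta=\eta_n$ tend to $0$ slowly enough. \fin

\subsection*{A.6. Proof of Proposition \ref{P2}}
Let $L=[s\min(s,(n\tau)^{-1/2})]$. Then $L/s\to\infty$, $L\le s^2$ and $L\tau=o(s/n)$. Define $\tilde g_t$ by replacing each $\one\{z>t_a\}$ with $1\wedge L(z-t_a)_+$, and put $\tilde h_t=\tilde g_t\wedge1$.

For $1\le p\le L$, let $\chi_p$ be the trapezoid equal to $1$ on $[p/L,(p+2)/L]$ and to $0$ outside $((p-1)/L,(p+3)/L)$. Put $\chi_0=0$. Every $\chi_p$ vanishes at $0$. Both $|g_t-\tilde g_t|$ and $|h_t-\tilde h_t|$ are at most $w_t+G$, where
\[
w_t(x)=\sum_{i,a}\chi_{[Lt_a]}(x_i^{(a)}),\qquad G(x)=\sum_{i,a}\one\{0<x_i^{(a)}<2/L\}.
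\]
The functions $\tilde g_t$, $\tilde h_t$ and $w_t$ are $L$-Lipschitz. The density bound gives $m\EE(w_t+G)(Y_1)\le6Cds^2/L=o(s)$. There are at most $(L+1)^d$ distinct $w_t$, each bounded by $dr$. So (\ref{max}) gives (\ref{sc}) when $r\log s=o(s)$. For the class $\{h_t\}$ use $w_t\wedge1$, which needs no condition on $r$. \fin

\subsection*{A.7. Proof of the convergence in Section 4.1}
Condition (D.u) follows from (\ref{tauAR}) and Proposition \ref{P2}. The array is bounded and $g_t\le r=o(s)$ on $E^r$, so (B.2), (C.1), (T.1) and (T.2) hold.

Let $V_i=1-X_i$, so that $g_{1-t}(Y_1)=\sum_{i\le r}\one\{V_i<vt\}$. The variable $V_h-b^{-h}V_0$ is independent of $V_0$ and uniform on $b^{-h}\{0,\dots,b^h-1\}$. It equals $0$ with probability $b^{-h}$, and lies in $(0,v]$ with probability at most $v$. Hence, uniformly in $h\ge0$ and for intervals $J\subseteq[0,v]$,
\begin{align*}
\PP\{V_0<vt,\ V_h<vt'\}&=v\big((b^{-h}t)\wedge t'\big)+O(v^2),\\
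\PP\{V_0\in J,\ V_h\in J\}&\le|J|(b^{-h}+v).
\end{align*}
Since $rv\to0$, the first line gives (C.2) with the limit (\ref{cov}). The second gives $\EE(\sum_{i\le p}\one\{V_i\in J\})^2\le4p|J|$ for $p\le r$ and large $n$. With $p=l$ this proves (C.3). With $p=r$, and by monotonicity in $t$, it proves (T.3) for $\rho=|t-t'|$ and $N_{[\,],n}(\epsilon)=O(\epsilon^{-2})$, hence (T.4). \fin

\subsection*{A.8. Proof of Proposition \ref{P3}}
We use Baire's theorem, a known way of producing failures of the CLT; see \citep{Vo}. Conditions (B.1) and (B.2) are clear, and the bound on $\tau$ is (\ref{tauAR}). With $k=k_n$ we have, almost surely,
\[
X_{n,i}=I_iX_{i-k},\qquad I_i=\one\{\xi_i=\dots=\xi_{i-k+1}=1\}.
\]
Let $\mathcal B$ be the Banach space of continuous $\phi$ on $[0,1]$ with $\phi(0)=0=\int_0^1\phi$, under the supremum norm.

\smallskip\noindent\emph{Every $\phi\in\mathcal B$ satisfies the assumptions.} The variables $\phi(X_{n,i})$ are centered. For $0\le h\le k$, the event $I_1I_{1+h}=1$ prescribes $k+h$ digits which are independent of $X_{1-k}$. Therefore
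\[
\EE\phi(X_{n,1})\phi(X_{n,1+h})=v\gamma_h,\qquad\gamma_h=2^{-h}\int_0^1\phi(u)\,\phi(1-2^{-h}+2^{-h}u)\,du .
\]
For $h>k$, the indicators $I_1$ and $I_{1+h}$ are independent, and this expectation is $O(v^2)$. Since $rv\to0$, (C.2) holds with $c(f_\phi,f_\phi)=\gamma_0+2\sum_{h\ge1}\gamma_h$. Likewise $\EE\Delta_n(f_\phi)^2=O(lv)$, which gives (C.3).

On $E^r$ we have $|f_\phi|=O(r)=o(s)$, which gives (C.1), (T.1) and (T.2). With $\rho(tf_\phi,t'f_\phi)=|t-t'|$, the bound $\EE f_\phi^2(Y_1)=O(rv)$ gives (T.3) and $N_{[\,],n}(\epsilon)=O(1/\epsilon)$, hence (T.4). It also gives $\EE\rho_n^2(f_\phi,0)=O(1)$, and (T.5) follows from $N(\epsilon,\cF,\rho_n)\le1+\rho_n(f_\phi,0)/\epsilon$. The suprema in (T.4') may be taken over rational $t,t'$, so they are measurable.

\smallskip\noindent\emph{There are $\phi_n\in\mathcal B$ with $\|\phi_n\|_\infty\le1$ and $|Z_n(f_{\phi_n})|\to\infty$ in probability.} For odd $N$, let $\psi_N(x)$ be $1$ if most of the first $N$ binary digits of $x$ are ones, and $-1$ otherwise. Then $\psi_N(X_{i-k})$ is the sign of $\sum_{j=0}^{N-1}(2\xi_{i-k-j}-1)$. For $1\le i\le n$ these sums differ from the first by at most $2n$. Take $N$ so large that the first exceeds $2n$ in modulus with probability at least $1-1/n$. Put
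\[
\phi_n(x)=\psi_N(x)\min\big(1,\ 2^{N+1}n^2\,\mathrm{dist}(x,2^{-N}\ZZ)\big).
\]
This function is continuous, vanishes at $0$ and is odd about $1/2$, so it lies in $\mathcal B$. It equals $\psi_N$ outside a set of measure $n^{-2}$. With probability at least $1-2/n$, the values $\phi_n(X_{i-k})$, $1\le i\le n$, are therefore all $1$ or all $-1$. On this event $|Z_n(f_{\phi_n})|=K/s$, where $K=\sum_{i\le mr}I_i$.

The covariance of $I_1$ and $I_{1+h}$ is at most $v2^{-h}$. So $K$ has mean $mrv\sim s^2$ and variance at most $3s^2$, and $K/s\to\infty$ in probability.

\smallskip\noindent\emph{Conclusion.} For integers $M\ge1$, the sets
\[
\mathcal B_M=\big\{\phi\in\mathcal B:\ \PP\{|Z_n(f_\phi)|>M\}\le1/4\text{ for all }n\ge2\big\}
\]
are closed, by Fatou's lemma. If one of them contained a closed ball of radius $\delta>0$, linearity would give $\PP\{|Z_n(f_{\phi_n})|>2M/\delta\}\le1/2$ for all $n\ge2$, contrary to the previous step. By Baire's theorem, some $\phi$ lies in no $\mathcal B_M$. Each $Z_n(f_\phi)$ is a bounded variable, so the indices $n$ which witness $\phi\notin\mathcal B_M$ tend to infinity with $M$. This gives (\ref{bad}). \fin

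\subsection*{A.9. Proof of Proposition \ref{P4}}
Take $n$ large and let $\sigma$ be a symmetric random sign. Given $\sigma$, let the $X_{n,i}$ be i.i.d.\ with law $\mu_\sigma=(1-v)\delta_0+v(1+\sigma\kappa(x))\,dx$ on $[0,1]$, where
\[
\text{(a)}\ \ \kappa(x)=s^{-1}\sign(x-\tfrac12),\qquad
\text{(b)}\ \ \kappa(x)=\sign(x-\tfrac12)\one\{|x-\tfrac12|<s^{-1}\}.
\]
Given the past, the law of $p$ future observations differs from their unconditional law by $\theta(\mu_+^{\otimes p}-\mu_-^{\otimes p})$ for some $|\theta|\le1/2$. Since $\int\kappa=0$, changing one factor at a time gives
\[
\tau\le v\int_0^1|x-\tfrac12|\,|\kappa(x)|\,dx .
\]
This equals $v/(4s)=\frac14\sqrt{v/n}$ in case (a), and $v/s^2=1/n$ in case (b).

Let $c=\int_0^1\phi^2$ and $a=s\int_0^1\phi\kappa$, so that $a=1/4$ in case (a) and $a=1$ in case (b). A sum of $p\le r$ terms $\phi(X_{n,i})$ has variance $pv(c+o(1))+(pva/s)^2=pv(c+o(1))$. This gives (C.2) with limit $c$, and (C.3). Condition (C.1) holds because $r=o(s)$.

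Given $\sigma$, the mean of $Z_n(f_\phi)$ is $\sigma a\,mrv/s^2\to\sigma a$. By Lindeberg's theorem applied conditionally, $Z_n(f_\phi)$ converges in law to $\frac12\mathcal N(a,c)+\frac12\mathcal N(-a,c)$. This law has variance $c+a^2\neq c$. \fin

\begin{thebibliography}{99}\small
\bibitem[Andrews(1984)]{An} D.~W.~K. Andrews. Non-strong mixing autoregressive processes. \emph{J. Appl. Probab.} 21 (1984), 930--934.
\bibitem[Bardet et al.(2008)]{BDLR} J.-M. Bardet, P. Doukhan, G. Lang and N. Ragache. Dependent Lindeberg central limit theorem and some applications. \emph{ESAIM Probab. Stat.} 12 (2008), 154--172.
\bibitem[Bolthausen(1982)]{Bo} E. Bolthausen. On the central limit theorem for stationary mixing random fields. \emph{Ann. Probab.} 10 (1982), 1047--1050.
\bibitem[Dedecker \& Prieur(2004)]{DP} J. Dedecker and C. Prieur. Coupling for $\tau$-dependent sequences and applications. \emph{J. Theoret. Probab.} 17 (2004), 861--885.
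\bibitem[Dehling et al.(2009)]{DDV} H. Dehling, O. Durieu and D. Voln\'y. New techniques for empirical processes of dependent data. \emph{Stochastic Process. Appl.} 119 (2009), 3699--3718.
\bibitem[Dehling et al.(2014)]{DDT} H. Dehling, O. Durieu and M. Tusche. Approximating class approach for empirical processes of dependent sequences indexed by functions. \emph{Bernoulli} 20 (2014), 1372--1403.
\bibitem[Doukhan \& G\'omez(2015)]{DG} P. Doukhan and J.-G. G\'omez. Empirical central limit theorem for cluster functionals without mixing. arXiv:1507.06184.
\bibitem[Drees \& Rootz\'en(2010)]{DR} H. Drees and H. Rootz\'en. Limit theorems for empirical processes of cluster functionals. \emph{Ann. Statist.} 38 (2010), 2145--2186. Correction: 44 (2016), 1360--1361.
\bibitem[G\'omez(2014)]{Go} J.-G. G\'omez. Dependent Lindeberg CLT -- finite dimensional for empirical processes of cluster functionals. arXiv:1404.4989.
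\bibitem[G\'omez-Garc\'ia(2020)]{GG} J.~G. G\'omez-Garc\'ia. A dependent Lindeberg central limit theorem for cluster functionals on stationary random fields. arXiv:2003.03280.
\bibitem[Ossiander(1987)]{Os} M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Ann. Probab.} 15 (1987), 897--919.
\bibitem[van der Vaart \& Wellner(1996)]{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes.} Springer, 1996.
\bibitem[Voln\'y(1990)]{Vo} D. Voln\'y. On limit theorems and category for dynamical systems. \emph{Yokohama Math. J.} 38 (1990), 29--35.
\end{thebibliography}
\end{document}
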